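# Low-Rank Probing: The Limits of Attention from Few Dot Products

Claude

*Autonomous unpublished manuscript*

## Abstract

Thinning approximates a kernel sum or an attention output by comparing each query with $m$ selected points, at a dimension-free error of order $1/m$. Existing lower bounds constrain the size of such a summary. They leave open what else could be achieved with $m$ dot products per query. We settle this question in high dimension. For Gaussian and exponential kernel sums, the optimal error on *every* bounded dataset is of order $\lambda_{\Theta(m)}/\sqrt m$, where $\lambda_r$ is the $r$-th eigenvalue of the data's second moment matrix. For attention with logits at most $\gamma\log n$ and $n^a$ dot products per query, Thinformer guarantees error $n^{2\gamma-a}$. We show that the minimax error is $n^{-3a/2}$ for every $\gamma$, up to logarithms. Two rounds of dot products attain this rate, further rounds do not help, and the optimum for one round is $\min(n^{\gamma-3a/2},n^{-a/2})$.

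## 1 Introduction

This paper asks how accurately attention can be computed from a small number of dot products with each query. The Thinformer of Carrell et al. (2025) uses dot products with $m$ well-chosen keys, improving the $m^{-1/2}$ error of subsampling to nearly $m^{-1}$. Related lower bounds show that this rate is essentially optimal for coresets (Phillips & Tai, 2020; Liberty et al., 2026). However, a dot product costs the same whether or not the other vector is a key, and the answers need not be combined by averaging. We remove both restrictions and prove lower bounds against every resulting algorithm, together with constructions that meet them. The thinning rate can be improved by a factor of $\sqrt m$, and its exponential dependence on the logits can be eliminated. No further improvement in the dimension-free rate is possible.

Sec. 2 defines the model. Sec. 3 characterizes the optimal error for kernel sums through the spectrum of the data. Sec. 4 determines the minimax error for attention under three kinds of access to the query, and Sec. 5 applies the result to reducing the width of an attention head. Earlier work is discussed alongside the result it bears on.

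**Notation.** We write $[n]\triangleq\{1,\dots,n\}$, $a\wedge b\triangleq\min(a,b)$, $\mathbb B^d$ for the Euclidean unit ball, and $\mathbf e_j$ for the standard basis vectors. The Euclidean, operator, and Frobenius norms are $\|\cdot\|$, $\|\cdot\|_{\rm op}$, and $\|\cdot\|_F$. All projectors are orthogonal. The symbols $c,C$ denote positive universal constants that may change between occurrences.

## 2 Probing Algorithms

Fix a dataset, and let $F$ be a function on $\mathbb B^d$ determined by it. The task is to estimate $F(y)$ at an unknown query $y\in\mathbb B^d$.

**Definition 1 (Probing algorithms).** An *$m$-probe algorithm* is given the dataset and $\|y\|$. It requests at most $m$ dot products $\langle a,y\rangle$ and returns an estimate $\widehat F$. Each *probe* $a\in\mathbb R^d$ may depend on the dataset, on internal randomness, and on earlier answers. The algorithm has *$k$ rounds* if its probes form $k$ batches, each chosen before any of its own answers is seen. It is *score-based* if every probe is a datapoint.

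**Definition 2 (Error).** The *error* of an algorithm is the infimum of all $\varepsilon$ such that $\mathbb P(|\widehat F-F(y)|>\varepsilon)\le\frac14$ for every $y\in\mathbb B^d$. If $F$ is vector-valued, a single run must estimate all coordinates, and the inequality must hold for each coordinate.

### 2.1 Examples of probing algorithms

Evaluating a kernel sum or attention on a thinned set of $m$ points is a one-round, score-based algorithm. Weighted coresets such as WildCat (Schröder & Mackey, 2026) are of the same type. Random features (Choromanski et al., 2021) and random projections (Johnson & Lindenstrauss, 1984) have one round but are not score-based. Since $\|y\|$ is free, one probe evaluates any radial or dot-product kernel between $y$ and any point of $\mathbb R^d$.

The model has two limitations. First, $d$ probes reveal $y$, so lower bounds require $d>m$. Ours therefore limit dimension-free guarantees and are compatible with the faster rates known in low dimension (Schröder & Mackey, 2026; Chen et al., 2026). Second, we count dot products and leave all other computation free. Our theorems do not bound running time, as structured transforms can evaluate many dot products at once (see, e.g., Mahabadi et al., 2026).

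## 3 Low-rank Probing

Given $x_1,\dots,x_n\in\mathbb B^d$, a probability vector $p$, and $\rho>0$, consider the kernel sum
$$Z(y)\triangleq\sum_{j=1}^n p_j\,e^{\rho\langle y,x_j\rangle}.$$
Carrell et al. (2025, Thm. 1) show that approximate low rank suffices for accurate thinning. Our first result, proved in App. A, shows that for probing it is both necessary and sufficient, dataset by dataset.

**Theorem 1 (Low-rank probing).** *Let $\lambda_r$ be the $r$-th largest eigenvalue of $\Sigma\triangleq\sum_jp_jx_jx_j^\top$, with $\lambda_r\triangleq0$ for $r>d$. If $m\ge10$ and $d\ge\operatorname{rank}(\Sigma)+2m$, every $m$-probe algorithm for $Z$ has error at least*
$$\frac{\rho^2e^{-\rho}}{160}\cdot\frac{\lambda_{2m}}{\sqrt m}.\tag{1}$$
*For all $m$ and $d$, there is a two-round algorithm with $3m+1$ probes and error at most*
$$4(1+\rho)\rho^2e^{2\rho}\cdot\frac{\lambda_{m+1}}{\sqrt m}.\tag{2}$$

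For fixed $\rho$, these bounds agree up to constant factors in the error and the budget. If $\lambda_r\asymp r^{-s}$, the optimal error is of order $m^{-s-1/2}$. Since $\lambda_r\le1/r$ always holds, the worst case is $\Theta(m^{-3/2})$, and it is attained by $2m$ equally weighted orthonormal points. On that dataset, every subset of $m$ points errs by $(e^\rho-1)/(2m)$ at each query $x_j$.

The lower bound spreads the query over the leading eigenspace and a subspace orthogonal to the data. After $m$ probes, the division of $\|y\|^2$ between the two remains uncertain at scale $m^{-1/2}$. The curvature of $Z$ converts this uncertainty into error. Some condition on $d$ is needed, because $Z$ depends only on $\|y\|$ when the data are uniform on the sphere. The argument builds on the lower bound for norm estimation by linear sketches (Kane et al., 2011) and the standard use of rotation invariance against adaptivity (e.g., Simchowitz et al., 2018).

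The upper bound measures the leading eigendirections, writes the remainder as a linear term plus an approximately quadratic form, and sketches that form as in Alon et al. (1999). Gaining $m^{-1/2}$ by randomizing a remainder is a classical device (Novak, 1988; Meyer et al., 2021). Here it is the entire benefit of randomization, as App. A.3 shows that deterministic algorithms have optimal error of order $\lambda_{\Theta(m)}$.

The same characterization holds for the Gaussian kernel (see App. A.4).

**Corollary 1 (Probing Gaussian kernel sums).** *Let $\lambda_r$ be the eigenvalues of $\Sigma=\frac1n\sum_jx_jx_j^\top$. Thm. 1 holds for $y\mapsto\frac1n\sum_je^{-\eta\|y-x_j\|^2}$, with the prefactors in (1) and (2) replaced by positive constants depending only on $\eta>0$.*

## 4 Probing Attention

We now turn to attention, where the logits may grow with $n$ and one set of probes must serve $d$ output coordinates. Suppose that the queries and keys have norm at most $R$. Divide them by $R$ and set $\rho\triangleq R^2/\sqrt d$. For keys $x_j\in\mathbb B^d$ and values $v_j\in\mathbb B^d$, the attention output at $y$ is then
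$$T(y)\triangleq\sum_{j=1}^n\pi_j(y)v_j,\qquad \pi_j(y)\triangleq\frac{e^{\rho\langle y,x_j\rangle}}{\sum_{k}e^{\rho\langle y,x_k\rangle}}.$$
Carrell et al. (2025, Tab. 2) compare approximations under the assumption $\rho\le\gamma\log n$ and a budget of $O(dn^{1+a})$ operations for $n$ queries. Thinformer spends this budget on about $m=n^a$ probes per query.

### 4.1 The limits of probing

Let $\mathcal E_k(m)$ be the supremum, over all keys and values, of the least error of a $k$-round, $m$-probe algorithm for $T$. Let $\mathcal E_\infty(m)$ allow any number of rounds, and let $\mathcal E_{\rm score}(m)$ allow any score-based algorithm. The lower bounds below are proved in App. B and the upper bounds in App. C.

**Theorem 2 (Minimax error of attention).** *Suppose $\rho\ge1$, $m\ge C\rho^2\log n$, and $n\wedge d\ge16m$. With $\vartheta\triangleq1\wedge(e^\rho/m)$,*
$$c\,\vartheta\le\mathcal E_{\rm score}(m)\le C\rho^2\log^2(n)\,\vartheta,\tag{3}$$
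$$c\,\frac{\vartheta}{\sqrt m}\le\mathcal E_1(m)\le C\rho^3\log^2(n)\,\frac{\vartheta}{\sqrt m},\tag{4}$$
$$c\,\frac{\rho^2}{m^{3/2}}\le\mathcal E_\infty(m)\le\mathcal E_2(m)\le C\,\frac{\rho^2}{m^{3/2}}.\tag{5}$$

**Table 1: Attention error with $n^a$ dot products per query.** Here $0<a<1$, $\rho=\gamma\log n$, and $16n^a\le d\le n^{O(1)}$. Logarithmic factors are omitted. Thinformer's stated bound has an extra factor $\sqrt d$, which becomes $\sqrt{\log(nd)}$ if one uses the first seminorm bound of Carrell et al. (2025, Thm. 1).

| Access to the query | Error | Status |
|---|---|---|
| Thinformer | $n^{2\gamma-a}$ | upper bound |
| Score-based, any number of rounds | $1\wedge n^{\gamma-a}$ | tight |
| Arbitrary probes, one round | $n^{-a/2}\wedge n^{\gamma-3a/2}$ | tight |
| Arbitrary probes, two or more rounds | $n^{-3a/2}$ | tight |

The rates in Tab. 1 also govern the largest entrywise error over $n$ queries. The lower bounds already hold for a single entry. The upper bounds extend by taking coordinatewise medians of $O(\log(nd))$ parallel runs.

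By (3), no rule for selecting keys improves on Thinformer's decay rate $n^{-a}$, even if the rule adapts to the query. By (4), using other probe vectors gains a factor of $n^{a/2}$ at every $\gamma$. By (5), a second round removes the factor $n^\gamma$, and additional rounds gain at most a constant. When $\gamma\ge a$, the second round cubes the error, from $n^{-a/2}$ to $n^{-3a/2}$.

We include (3) as a baseline. The rate $e^{\rho(1+o(1))}/m$ appears, with dimension-dependent factors, in the coreset and memory bounds of Liberty et al. (2026) and Chen et al. (2026). Zharkov et al. (2026) prove lower bounds for a related model with key scores and vector search. To our knowledge, (4), (5), and Thm. 1 are new.

### 4.2 Attaining the limits

Both new upper bounds come from Alg. 1. It measures part of the query exactly, sketches the rest, and corrects the bias created by exponentiating the sketch. The correction is the Gaussian moment identity that also underlies the positive features of Choromanski et al. (2021).

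> **Algorithm 1: Debiased sketch attention**
>
> **Input:** keys and values $(x_j,v_j)_{j=1}^n$, projector $P$, sketch size $m$.
>
> 1. Draw $H\in\mathbb R^{m\times d}$ with independent standard Gaussian entries.
> 2. Obtain $(I-P)y$ and $HPy$ using $\operatorname{rank}(I-P)+m$ probes. Set $s\gets\|HPy\|/m$.
> 3. Set $\widehat A_j\gets\exp\big(\rho\langle(I-P)y,x_j\rangle+\frac\rho m\langle HPy,HPx_j\rangle-\frac12\rho^2s^2\|Px_j\|^2\big)$.
>
> **Return** $\widehat T\triangleq\sum_j\widehat A_jv_j/\sum_j\widehat A_j$.

**Proposition 1 (Quality of the debiased sketch).** *Let $\rho\ge1$, $m\ge C\rho^2$, and $\Sigma(y)\triangleq\sum_j\pi_j(y)x_jx_j^\top$. For each $y\in\mathbb B^d$ and $\ell\in[d]$, with probability at least $0.9$,*
$$|\widehat T_\ell-T_\ell(y)|\le C\left(\frac{\|P\nabla T_\ell(y)\|}{\sqrt m}+\frac{\rho^2\|P\Sigma(y)P\|_F}{m}\right).$$

It remains to choose $P$ so that both terms are small. With two rounds, a preliminary sketch locates the attention distribution, and $P$ removes the dominant directions for that query. With one round, $P$ must control the gradients of all queries at once, in the spirit of active subspaces (Constantine et al., 2014). We achieve this by factoring the gradient through the key-value attention kernel of Carrell et al. (2025).

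## 5 Narrow Attention Heads

Thinning reduces the number of tokens in an attention head. Other methods shrink the representation of each key, using principal components (Singhania et al., 2024) or random projections (Zandieh et al., 2024). The usual analysis of a random projection preserves each logit to accuracy $\varepsilon$ and needs width of order $\varepsilon^{-2}$. Preserving the output requires much less, because Alg. 1 is itself an attention head. App. D proves the following.

**Corollary 2 (Optimal head width).** *Fix $\rho\ge1$, and let implied constants depend only on $\rho$. For any keys, values, and $\varepsilon\in(0,1)$, there is a random softmax attention head that approximates $T$ with error at most $\varepsilon$ and has the following properties.*

- *It has $O(1/\varepsilon)$ tokens, which keep their original values.*
- *Its queries and keys have dimension $O(\varepsilon^{-2/3})$.*
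- *Its query is computed from $O(\varepsilon^{-2/3})$ fixed probes of $y$.*

*Conversely, for small $\varepsilon$, there are keys and values for which error $\varepsilon$ requires $\Omega(\varepsilon^{-2/3})$ probes, even with adaptivity and arbitrary postprocessing.*

## Impact Statement

This work is theoretical. It identifies how much accuracy is available from a given number of dot products and which kinds of access are needed to obtain it. We have not tested the constructions empirically. The optimal running time of attention approximation is a separate question that we do not resolve.

## A Proof of Thm. 1: Low-rank probing

Each randomized lower bound in this paper exhibits a distribution over unit queries on which every deterministic algorithm fails with probability at least $0.3$. Averaging over internal randomness shows that every randomized algorithm then fails with probability greater than $1/4$ on some query.

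### A.1 Proof of the lower bound (1)

**Lemma A.1 (Curvature forces error).** *Let $m\ge10$, $\kappa>0$, and let $E_+,E_-\subset\mathbb R^d$ be orthogonal subspaces of dimension $2m$. Suppose that $F\in C^2(\mathbb R^d)$ is invariant under translations in $E_-$, and that $u^\top\nabla^2F\,u\ge\kappa$ on $\mathbb B^d$ for every unit $u\in E_+$. If $y$ is uniform on the unit sphere of $E\triangleq E_+\oplus E_-$, then every deterministic $m$-probe algorithm satisfies*
$$\mathbb P\Big(|\widehat F-F(y)|>\frac{\kappa}{160\sqrt m}\Big)\ge0.4.$$

*Proof.* By projecting the probes onto $E$, orthonormalizing them, and adding probes if necessary, we may assume that there are exactly $m$ orthonormal probes in $E$. Their orthogonal complement $W\subset E$ has dimension $3m$. It therefore contains $m$-dimensional subspaces $W_+\subset E_+$ and $W_-\subset E_-$. Give the algorithm $m$ further probes, forming an orthonormal basis of the orthogonal complement of $W_+\oplus W_-$ in $W$.

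Conditioning a uniform point of a sphere on one coordinate leaves the remaining coordinates uniform on a sphere. By induction over the probes, the $2m$ answers are distributed as the first $2m$ coordinates of a uniform unit vector in $\mathbb R^{4m}$. Moreover, given the answers, the unprobed part of $y$ is uniform on a sphere in $W_+\oplus W_-$. We can thus write
$$y=y_0+r\big(\sigma\sqrt B\,u_++\sqrt{1-B}\,u_-\big).$$
Here $y_0\perp W_+\oplus W_-$, the answers determine $y_0$, $r$, and $\widehat F$, and $r^2\sim\mathrm{Beta}(m,m)$. Given the answers, the fair sign $\sigma$, the uniform unit vectors $u_\pm\in W_\pm$, and $B\sim\mathrm{Beta}(m/2,m/2)$ are independent. By Chebyshev's inequality and symmetry, $\mathbb P(r^2<\frac14)\le\frac2{2m+1}\le0.1$.

Condition on the answers and on $u_+$, and suppose that $r^2\ge\frac14$. The function $f(t)\triangleq F(y_0+tu_+)$ satisfies $f''\ge\kappa$ on $[-r,r]$, and $F(y)=f(\sigma r\sqrt B)$. With probability at least $\frac12$ we have $\sigma f'(0)\ge0$. In that case, for all $B\in(0,1)$,
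$$\frac{d}{dB}f(\sigma r\sqrt B)=\sigma f'(\sigma r\sqrt B)\,\frac r{2\sqrt B}\ge\frac{\kappa r^2}2\ge\frac\kappa8.$$
Hence $|\widehat F-F(y)|\le\varepsilon$ confines $B$ to an interval of length $16\varepsilon/\kappa$. The density of $B$ is at most $\sqrt m$, so for $\varepsilon=\kappa/(160\sqrt m)$ this has probability at most $0.1$. The failure probability is therefore at least $0.9\cdot0.5\cdot0.9>0.4$. ∎

To prove (1), we may assume that $\lambda_{2m}>0$. Let $E_+$ be spanned by the $2m$ leading eigenvectors of $\Sigma$, and choose $E_-\subset\ker\Sigma$. Then $Z$ is invariant along $E_-$. For unit $u\in E_+$ and $y\in\mathbb B^d$,
$$u^\top\nabla^2Z(y)u=\rho^2\sum_jp_je^{\rho\langle y,x_j\rangle}\langle u,x_j\rangle^2\ge\rho^2e^{-\rho}\lambda_{2m}.$$
Lem. A.1 now gives (1).

### A.2 Proof of the upper bound (2)

We may assume that $m<d$. Let $P$ project onto the orthogonal complement of the $m$ leading eigenvectors of $\Sigma$, and define
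$$\xi_j\triangleq\rho\langle Py,x_j\rangle,\qquad\alpha_j\triangleq p_je^{\rho\langle(I-P)y,x_j\rangle},\qquad h(\xi)\triangleq\int_0^1(1-t)e^{t\xi}\,dt.$$
Since $e^\xi=1+\xi+\xi^2h(\xi)$, we have
$$Z(y)=\sum_j\alpha_j+\sum_j\alpha_j\xi_j+\sum_j\alpha_j\xi_j^2h(\xi_j)\quad\text{and}\quad\sum_j\alpha_j\xi_j^2\le\rho^2e^\rho\lambda_{m+1}.\tag{6}$$
Each $\xi_j$ lies in $[-\rho,\rho]$, where $0<h\le e^\rho/2$ and $|h'|\le e^\rho/6$.

*Round 1.* Probe the $m$ leading eigenvectors, which reveals every $\alpha_j$. Also probe $m$ independent standard Gaussian vectors $g_i$. Let $\tilde\xi_j$ be $\frac\rho m\sum_i\langle g_i,y\rangle\langle g_i,Px_j\rangle$, clipped to $[-\rho,\rho]$. For $a,b\in\mathbb B^d$, the product $\langle g_i,a\rangle\langle g_i,b\rangle$ has mean $\langle a,b\rangle$ and variance at most $2$. Hence $\mathbb E|\tilde\xi_j-\xi_j|\le\rho\sqrt{2/m}$.

*Round 2.* Probe $\rho\sum_j\alpha_jPx_j$, which reveals $\sum_j\alpha_j\xi_j$. Also probe the $m$ vectors
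$$\rho\sum_j\zeta_{ij}\sqrt{\alpha_jh(\tilde\xi_j)}\,Px_j,\qquad i\in[m],$$
for independent standard Gaussians $\zeta_{ij}$. Given round 1, these answers are independent $N(0,S)$ variables with $S\triangleq\sum_j\alpha_j\xi_j^2h(\tilde\xi_j)$. Their mean square $\widehat S$ has conditional expected error at most $S\sqrt{2/m}$.

Return $\widehat Z\triangleq\sum_j\alpha_j+\sum_j\alpha_j\xi_j+\widehat S$. By (6),
$$\mathbb E|\widehat Z-Z(y)|\le\sqrt{\frac2m}\Big(\frac{\rho e^\rho}6+\frac{e^\rho}2\Big)\sum_j\alpha_j\xi_j^2\le(1+\rho)\rho^2e^{2\rho}\frac{\lambda_{m+1}}{\sqrt m}.$$
Markov's inequality gives (2). ∎

### A.3 Deterministic algorithms

Dropping the last term in the expansion (6) gives a deterministic algorithm with $m+1$ probes and error at most $\rho^2e^{2\rho}\lambda_{m+1}/2$.

Conversely, in the setting of (1), report $\|y\|=1$ to a deterministic algorithm and answer zero to all $m$ probes. Choose unit vectors $u_\pm\in E_\pm$ orthogonal to those probes. The queries $u_+$, $-u_+$, and $u_-$ all produce this transcript, while
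$$\tfrac12\big(Z(u_+)+Z(-u_+)\big)-Z(u_-)=\sum_jp_j\big(\cosh(\rho\langle u_+,x_j\rangle)-1\big)\ge\tfrac12\rho^2\lambda_{2m}.$$
The error is therefore at least $\rho^2\lambda_{2m}/4$.

### A.4 Proof of Cor. 1: Probing Gaussian kernel sums

Set $w\triangleq\frac1n\sum_je^{-\eta\|x_j\|^2}$, $p_j\triangleq e^{-\eta\|x_j\|^2}/(nw)$, and $\rho\triangleq2\eta$. The Gaussian sum equals $we^{-\eta\|y\|^2}Z(y)$. The prefactor is known to the algorithm and lies in $[e^{-2\eta},1]$. Since $np_j\in[e^{-\eta},e^\eta]$, reweighting preserves the rank and changes each eigenvalue by a factor of at most $e^\eta$. Now apply Thm. 1. ∎

## B Proof of Thm. 2: Lower bounds

These proofs use only $\rho\ge1$, $m\ge C\rho^2$, and $n\wedge d\ge16m$. All values are multiples of $\mathbf e_1$, so we treat them and $T$ as scalars.

### B.1 Score-based algorithms

Let $D\triangleq8m$ and $b\triangleq\lfloor n/D\rfloor$, and fix signs $s_1,\dots,s_D$ that sum to zero. Take $b$ copies of each key $\mathbf e_j$, $j\in[D]$, with value $s_j$. All remaining keys and values are zero. For $y=\mathbf e_J$ with $J$ uniform on $[D]$,
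$$T(y)=s_J\,\frac{e^\rho-1}{e^\rho-1+n/b}.$$
As $n/b\le2D$, we have $|T(y)|\ge c\vartheta$.

When all answers are zero, a deterministic algorithm probes at most $m$ keys and returns a fixed number. That number is zero or has the wrong sign for at least $4m$ values of $J$, and at least $3m$ of these were not probed. The algorithm thus errs by at least $c\vartheta$ with probability at least $3/8$.

### B.2 One-round algorithms

Here one part of the query selects a coordinate, and a second part supplies that coordinate's value. Fixed probes cannot anticipate the selection.

Let $D\triangleq8m$, $b\triangleq\lfloor n/(2D)\rfloor$, $\beta\triangleq1/(2\rho)$, and $A\triangleq e^{\rho-1/2}$, and work in $\mathbb R^D\oplus\mathbb R^D$. For each $j\in[D]$ and each sign, take $b$ copies of the key $(\sqrt{1-\beta}\,\mathbf e_j,\pm\sqrt\beta\,\mathbf e_j)$ with value $\pm1$. All remaining keys and values are zero. The query is
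$$y=(\sqrt{1-\beta}\,\mathbf e_J,\sqrt\beta\,\theta),$$
where $J$ is uniform on $[D]$ and $\theta$ is an independent uniform unit vector. The nonzero keys have logits $(\rho-\frac12)\mathbf 1[j=J]\pm\theta_j/2$, so
$$T(y)=\frac{\sum_j\sinh(\theta_j/2)+(A-1)\sinh(\theta_J/2)}{\frac n{2b}+\sum_j(\cosh(\theta_j/2)-1)+(A-1)\cosh(\theta_J/2)}.$$

By Chebyshev's inequality, with probability at least $0.9$,
$$|\langle\mathbf 1,\theta\rangle|\le C,\qquad|\theta_J|\le\frac C{\sqrt D},\qquad\Big|\sum_j\big(\sinh(\theta_j/2)-\theta_j/2\big)\Big|\le\frac CD.$$
For the last bound, the summands are uncorrelated by sign symmetry and have second moments $O(D^{-3})$. On this event the denominator equals $\Delta(1+O(1/D))$, where $\Delta\triangleq\frac n{2b}+A-1\le2D+A$. Since $A-1\ge A/3$, it follows that
$$\frac{2\Delta\,T(y)-\langle\mathbf 1,\theta\rangle}{A-1}=\theta_J+O(1/D),\tag{7}$$
with a universal implied constant.

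Fix a deterministic one-round algorithm. Let $\Pi$ project onto an $(m+1)$-dimensional subspace of $\mathbb R^D$ containing $\mathbf 1$ and the second block of every probe. Then $\widehat T$ and $\langle\mathbf 1,\theta\rangle$ are functions of $(J,\Pi\theta)$.

Because $\sum_j\|\Pi\mathbf e_j\|^2=m+1$, we have $\|(I-\Pi)\mathbf e_J\|^2\ge\frac12$ with probability at least $0.7$. Independently, $\|(I-\Pi)\theta\|^2\ge\frac12$ with probability at least $0.95$, as $m$ is large. Given $(J,\Pi\theta)$, the coordinate $\theta_J$ is a constant plus
$$\|(I-\Pi)\mathbf e_J\|\,\|(I-\Pi)\theta\|\,U,$$
where $U$ is a coordinate of a uniform unit vector in $\mathbb R^{D-m-1}$. The density of $U$ is at most $\sqrt D$, so on the two events above the conditional density of $\theta_J$ is at most $2\sqrt D$. Every function of $(J,\Pi\theta)$ therefore misses $\theta_J$ by more than $1/(80\sqrt D)$ with probability at least $0.7\cdot0.95^2>0.6$.

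Apply this to the left side of (7) with $\widehat T$ in place of $T(y)$. With probability at least $\frac12$,
$$|\widehat T-T(y)|\ge\frac{A-1}{2\Delta}\Big(\frac1{80\sqrt D}-\frac CD\Big)\ge c\,\frac\vartheta{\sqrt m}.$$

### B.3 Unrestricted algorithms

Let $b\triangleq\lfloor n/(8m)\rfloor$. Take $b$ copies of each of $\pm\mathbf e_1,\dots,\pm\mathbf e_{2m}$ with value $0$. The remaining keys are zero and have value $1$. Then $T=1/(1+F)$ for
$$F(y)\triangleq\frac\tau{2m}\sum_{j=1}^{2m}\cosh(\rho y_j),\qquad\tau\triangleq\frac{4mb}{n-4mb}\in\big[\tfrac13,1\big].$$
Lem. A.1 applies with $\kappa=\rho^2/(6m)$, where $E_+$ is spanned by the first $2m$ basis vectors and $E_-$ by the next $2m$.

For the query distribution of that lemma, $\mathbb EF(y)\le e^{\rho^2/(8m)}\le2$. Thus $T(y)\ge1/21$ with probability at least $0.9$. On this event, $|\widehat T-T(y)|\le\varepsilon\le1/42$ implies $|(1/\widehat T-1)-F(y)|\le882\varepsilon$. Hence $\widehat T$ errs by more than $c\rho^2m^{-3/2}$ with probability at least $0.4-0.1=0.3$. ∎

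## C Proof of Thm. 2: Upper bounds

The algorithms below use at most $4m$ probes, and replacing $m$ by $\lfloor m/4\rfloor$ changes only constants. Fix $y$ and $\ell$, and abbreviate
$$\pi_j\triangleq\pi_j(y),\qquad\bar v_j\triangleq(v_j,1),\qquad f\triangleq(\mathbf e_\ell,-T_\ell(y)),\qquad\Phi\triangleq\|P\Sigma(y)P\|_F.$$
Both $\bar v_j$ and $f$ have norm at most $\sqrt2$. Direct differentiation and the bound $\operatorname{tr}\Sigma(y)\le1$ give
$$\nabla T_\ell(y)=\rho\sum_j\pi_j\langle\bar v_j,f\rangle x_j,\qquad\Phi^2\le\|P\Sigma(y)P\|_{\rm op}\le1.\tag{8}$$
If $P$ annihilates the $m$ leading left singular vectors of an operator $M$, then $\|PM\|_{\rm op}$ is at most the nuclear norm of $M$ divided by $m$.

### C.1 Proof of Prop. 1: Quality of the debiased sketch

Let $z\triangleq Py$. The algorithm is exact if $z=0$. Otherwise define
$$u\triangleq z/\|z\|,\qquad a_j\triangleq\langle u,x_j\rangle,\qquad x_j'\triangleq Px_j-a_ju,\qquad\chi\triangleq\|Hu\|^2/m,\qquad\delta\triangleq\rho/\sqrt m.$$
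By assumption, $\delta$ is below a small universal constant. With probability at least $0.98$ we have $|\chi-1|\le10/\sqrt m$. Condition on a value of $Hu$ with this property. Then $\rho^2s^2=\delta^2\chi\|z\|^2\le2\delta^2$.

The restriction of $H$ to $u^\perp$ is independent of $Hu$. Therefore, jointly in $j$,
$$\tfrac1m\langle Hz,HPx_j\rangle=\chi\|z\|a_j+s\langle g,x_j'\rangle$$
for a standard Gaussian vector $g$. Up to a factor common to all $j$, the weight $\widehat A_j$ equals $\pi_je^{\beta_j}M_j$, where
$$\beta_j\triangleq\rho(\chi-1)\|z\|a_j-\tfrac12\rho^2s^2a_j^2,\qquad M_j\triangleq\exp\big(\rho s\langle g,x_j'\rangle-\tfrac12\rho^2s^2\|x_j'\|^2\big).$$
These satisfy $|\beta_j|\le C\delta|a_j|$, $\mathbb EM_j=1$, and $\mathbb EM_jM_k=\exp(\rho^2s^2\langle x_j',x_k'\rangle)$.

For $w\in[-2,2]^n$, put
$$\omega_j\triangleq\pi_jw_je^{\beta_j},\qquad N(w)\triangleq\sum_j\omega_jM_j,\qquad\Gamma(w)\triangleq\Big\|\sum_j\pi_jw_jPx_j\Big\|.$$

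*Bias.* We have $e^{\beta_j}=1+\rho(\chi-1)\|z\|a_j+O(\delta^2a_j^2)$. Since $u=Pu$, we also have $|\sum_j\pi_jw_ja_j|\le\Gamma(w)$ and $\sum_j\pi_ja_j^2\le\Phi$. Hence
$$\Big|\mathbb EN(w)-\sum_j\pi_jw_j\Big|\le C\big(\delta\Gamma(w)+\delta^2\Phi\big).$$

*Variance.* Using $|e^t-1-t|\le t^2$ for $|t|\le1$ and $|\omega_j|\le C\pi_j$,
$$\operatorname{Var}N(w)\le2\delta^2\Big\|\sum_j\omega_jx_j'\Big\|^2+C\delta^4\sum_{j,k}\pi_j\pi_k\langle x_j',x_k'\rangle^2.$$
The double sum is the squared Frobenius norm of the compression of $P\Sigma(y)P$ to $u^\perp$, so it is at most $\Phi^2$. By Cauchy–Schwarz,
$$\Big\|\sum_j\omega_jx_j'\Big\|\le\Gamma(w)+C\delta\sup_{\|b\|=1}\sum_j\pi_j|a_j||\langle b,x_j'\rangle|\le\Gamma(w)+C\delta\Phi.$$

Chebyshev's inequality now gives, with conditional probability at least $0.96$,
$$\Big|N(w)-\sum_j\pi_jw_j\Big|\le C\big(\delta\Gamma(w)+\delta^2\Phi\big).$$
Apply this first to $w=\mathbf 1$. Since $\Gamma(\mathbf 1),\Phi\le1$ and $\delta$ is small, we obtain $N(\mathbf 1)\ge\frac12$. Apply it next to $w_j=v_{j\ell}-T_\ell(y)$, for which $\sum_j\pi_jw_j=0$ and $\rho\Gamma(w)=\|P\nabla T_\ell(y)\|$. The identity $\widehat T_\ell-T_\ell(y)=N(w)/N(\mathbf 1)$ gives the claim, with total failure probability at most $0.02+2(0.04)=0.1$. ∎

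### C.2 Two rounds

In round 1, probe independent standard Gaussian vectors $g_1,\dots,g_m$. Set $\hat y\triangleq\frac1m\sum_i\langle g_i,y\rangle g_i$ and $\xi_j\triangleq\rho\langle y-\hat y,x_j\rangle$. Then $\mathbb E\xi_j^2\le2\rho^2/m$, and Bernstein's inequality gives $\mathbb P(|\xi_j|>1)\le2e^{-cm/\rho^2}$. Since $m\ge C\rho^2\log n$, with probability at least $0.9$,
$$\max_j|\xi_j|\le1\qquad\text{and}\qquad\sum_j\pi_j\xi_j^2\le40\rho^2/m.\tag{9}$$

Using $\hat\pi_j\triangleq\pi_j(\hat y)$, form
$$\widehat\Sigma\triangleq\sum_j\hat\pi_jx_jx_j^\top\qquad\text{and}\qquad\widehat J\triangleq\sum_j\hat\pi_jx_j\bar v_j^\top.$$
Their nuclear norms are at most $1$ and $\sqrt2$. Let $P$ project onto the orthogonal complement of the $m$ leading left singular vectors of both matrices. In round 2, run Alg. 1 with this $P$ and a fresh $H$.

On the event (9), $\pi_je^{-\xi_j}=\nu\hat\pi_j$ for some $\nu\le e$, and so $\pi_j\le e^2\hat\pi_j$. Thus $\|P\Sigma(y)P\|_{\rm op}\le e^2/m$, and (8) gives $\Phi\le e/\sqrt m$. Also by (8),
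$$\frac1\rho P\nabla T_\ell(y)=\nu P\widehat Jf+\sum_j\pi_j(1-e^{-\xi_j})\langle\bar v_j,f\rangle Px_j.$$
The first term has norm at most $2e/m$. By Cauchy–Schwarz, the second has norm at most
$$C\Big(\sum_j\pi_j\xi_j^2\Big)^{1/2}\|P\Sigma(y)P\|_{\rm op}^{1/2}\le C\rho/m.$$
Hence $\|P\nabla T_\ell(y)\|\le C\rho^2/m$. Prop. 1 now gives error $C\rho^2m^{-3/2}$ with probability at least $0.8$. ∎

### C.3 One round

To obtain $e^\rho$ rather than $e^{2\rho}$, we partition and recenter the keys. This idea is taken from Chen et al. (2026), although a simpler partition suffices here.

**Lemma C.1 (Recentering).** *There are a partition of $[n]$ into $G\le1+(\rho+1)\log n$ groups $I_g$, points $\bar x_j\in\mathbb B^d$, and functions $t_g:\mathbb B^d\to[0,1]$ such that*
$$\pi_j(y)=\frac{t_g(y)}{|I_g|}\,e^{(\rho+1)\langle y,\bar x_j\rangle}\qquad\text{for all }j\in I_g.$$

*Proof.* At step $g$, let $\mu_g$ be the mean of the unassigned keys, and let $I_g$ contain those within distance $1+1/\rho$ of it. The mean squared distance of the unassigned keys to $\mu_g$ is at most $1$. By Markov's inequality, a fraction at most $(1+1/\rho)^{-2}\le e^{-1/(\rho+1)}$ of them remains, which bounds $G$. Set
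$$\bar x_j\triangleq\frac{x_j-\mu_g}{1+1/\rho},\qquad t_g(y)\triangleq\frac{|I_g|\,e^{\rho\langle y,\mu_g\rangle}}{\sum_ke^{\rho\langle y,x_k\rangle}}.$$
Jensen's inequality, applied to the keys unassigned at the start of step $g$, gives $t_g\le1$. ∎

Let $\phi$ be a feature map of the kernel $e^{(\rho+1)\langle\cdot,\cdot\rangle}$. Define the attention kernel features $\psi_j\triangleq\phi(\bar x_j)\otimes\bar v_j$ and the operators
$$J_g\triangleq\frac1{|I_g|}\sum_{j\in I_g}x_j\langle\psi_j,\cdot\rangle.$$
Put $L\triangleq\sqrt2\,e^{(\rho+1)/2}$. The norms of $\psi_j$ and $\phi(y)\otimes f$, and the nuclear norm of each $J_g$, are all at most $L$. By (8) and Lem. C.1,
$$\nabla T_\ell(y)=\rho\sum_gt_g(y)\,J_g\big(\phi(y)\otimes f\big).$$

Across all $g$, at most $m$ singular values of the $J_g$ exceed $GL/m$. Let $P$ project onto the orthogonal complement of the corresponding left singular vectors and of the $m$ leading eigenvectors of $\frac1n\sum_jx_jx_j^\top$. This choice depends on neither $y$ nor $\ell$, so Alg. 1 has one round. Using $\pi_j\le e^{2\rho}/n$ and (8), we obtain
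$$\|P\nabla T_\ell(y)\|\le\frac{\rho G^2L^2}m\wedge2\rho,\qquad\Phi\le\frac{e^\rho}{\sqrt m}\wedge1.$$
Since $m\ge\rho^2$, Prop. 1 bounds the error both by $C\rho^3\log^2(n)\,e^\rho m^{-3/2}$ and by $C\rho/\sqrt m$. This proves the upper bound in (4). ∎

### C.4 Score-based algorithms

We use the following consequence of the sub-Gaussianity of Gram–Schmidt Thinning (Carrell et al., 2025, Tab. 1 and Lem. A.2). Let $k\le N$ be powers of two. Given $N$ vectors of norm at most $L$ in a Hilbert space, the algorithm selects $k$ of them. Their mean differs from the full mean by a random vector $\Xi$ with
$$\mathbb E\langle\Xi,b\rangle^2\le CL^2\|b\|^2/k^2\qquad\text{for every fixed }b.$$

Let $k$ be the largest power of two not exceeding $m/G$. Keep each group of size at most $k$ in full, with unit weights. For every other group, pad $(\psi_j)_{j\in I_g}$ with zero vectors to a power of two $N_g\le2|I_g|$, thin to $k$ vectors, and give each retained key weight $N_g/k$. Return weighted attention over the retained keys.

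Let $N(w)$ be the weighted sum of $\pi_jw_j$ over those keys. Take either $w_j=\langle\bar v_j,f\rangle$ with $b=\phi(y)\otimes f$, or $w_j=1$ with $b=\phi(y)\otimes(0,1)$. In both cases, Lem. C.1 shows that $N(w)-\sum_j\pi_jw_j$ has root mean square at most
$$CGL^2/k\le CG^2e^\rho/m.$$
If this quantity is below a small constant, Chebyshev's inequality and the ratio identity of App. C.1 give error $CG^2e^\rho/m$ with probability at least $0.9$. Otherwise we return zero, which has error at most $1$. This proves the upper bound in (3). ∎

## D Proof of Cor. 2: Optimal head width

For fixed $\rho$, replace Lem. C.1 by the single group $[n]$ with center $0$. Its formula still holds, now with $t_1\le e^\rho$. Apps. C.3 and C.4 then give errors $O(m^{-3/2})$ and $O(1/k)$, respectively, each with probability at least $0.9$ and with no dependence on $n$ or $d$.

First thin with $k=O(1/\varepsilon)$. The retained keys have equal weights, so they form an ordinary attention instance. If no key is retained, an outcome already counted as a failure, keep an arbitrary one.

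Next apply the one-round algorithm to this instance with $m=O(\varepsilon^{-2/3})$. Let the at most $2m$ rows of $U$ be an orthonormal basis of the range of $I-P$. Then
$$\log\widehat A_j=\Big\langle\big(Uy,\ HPy,\ s^2\big),\ \big(\rho Ux_j,\ \tfrac\rho mHPx_j,\ -\tfrac{\rho^2}2\|Px_j\|^2\big)\Big\rangle.$$
The output is therefore softmax attention of width at most $3m+1$, and $s^2$ is a function of the probed vector $HPy$. With suitable constants, the two errors total at most $\varepsilon$ with probability at least $0.8$.

The converse is the lower bound of App. B.3. ∎
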